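\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\title{A Short Proof of the Bayesian Stopping Rates\\ for Consistent LLM Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To find the most likely answer of an LLM, one can sample until the posterior probability that the leading answer is the mode reaches $1-\delta$. Huang, Ma and Zhou determined the asymptotic cost of this rule when the posterior uses only the $L-1$ largest answer counts, and found that $L=3$ matches the exact posterior. We prove their theorem in about a page, with no added assumptions. The proof estimates the posterior at a single sample size and then applies dominated convergence. It also gives convergence almost surely and in all moments. As a by-product, the expected extra cost of $L=3$ over the exact posterior is bounded uniformly in $\delta$.
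\end{abstract}

\section{Introduction}

Large Language Models (LLMs) often give different answers when asked the same question repeatedly. Self-Consistency returns the most frequent of these answers \citep{wang}. Since every sample costs an LLM call, Adaptive Self-Consistency stops as soon as the leading answer is convincing enough \citep{aggarwal}.

\citet{hmz} study this stopping problem when the answer probabilities $p_1>p_2\ge\cdots\ge p_K$ are known, but the answers that carry them are not. The exact posterior is a sum over $K!$ assignments, so they introduce a cheaper \emph{$L$-aggregated} posterior that conditions on the $L-1$ largest counts. Their main result (their Theorem~3.2) gives the expected stopping time to first order as $\delta\to0$. The rate is the same for all $L\ge3$.

Their proof follows a log-likelihood ratio from one sample to the next. It first reduces the posterior to two terms, by comparing coefficients of generating functions and removing tie-correction weights. It then shows that the one-step drift converges exponentially fast, and sums the drifts up to two auxiliary stopping times. Much of the work arises because the increments are dependent and the leading answers can change.

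We show that the increments need not be examined. Our contributions are as follows.
\begin{itemize}[leftmargin=22pt]
\item[(i)] \textbf{Direct Posterior Estimates}. For $L=2$, the posterior odds at typical counts are a sum of binomial likelihood ratios, up to a factor $1+o(1)$. For $L\ge3$, the posterior error is always within a factor $K!$ of $(p_2/p_1)^{n_1-n_2}$, where $n_1,n_2$ are the two largest counts.
\item[(ii)] \textbf{A Short Proof of the Full Theorem}. These estimates and dominated convergence give the stopping rate for every $L$, in expectation, almost surely and in all moments (Theorem~\ref{thm:main}).
\item[(iii)] \textbf{Bounded Cost of Aggregation}. For $L\ge3$, the aggregated and exact stopping times differ by a bounded number of samples on average (Theorem~\ref{thm:bounded}).
\end{itemize}

The proof also explains why $L=3$ suffices. Up to constant factors, the exact posterior error is a function of the lead $n_1-n_2$. Aggregation averages that error over states with the same lead, so it preserves the estimate.

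\subsection{Related Literature}

The model and the rates are due to \citet{hmz}, whose proof is the only earlier one we know. Three of our ingredients appear in their paper. They factor the $L=2$ likelihood into a binomial term and a conditional probability. They use the rearrangement inequality to single out the two dominant assignments. They also note that the aggregated posterior is a conditional expectation of the exact one, in order to show that it is unbiased. We use this last identity to transfer a two-sided bound, which makes their lemmas on aggregated likelihoods unnecessary. The prior-free problem is treated by \citet{jain}.

The remaining ideas come from classical sequential analysis. Posteriors over the permutations of a known parameter vector, and error bounds in terms of count differences, go back to \citet{bks}; the upper half of our bound for the exact posterior is of this kind. Multinomial selection rules based on the lead were studied by \citet{alam} and \citet{levin}, and such rules are applied to LLMs by \citet{meyerson}. Posterior-threshold tests for i.i.d.\ data are analyzed by \citet{baum}. Controlling the moments of a stopping time by a last exit time is the method of \citet{lai}; see \citet{tartakovsky} for a survey. We prove the case we need, and use no result from any of these papers.

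\subsection{Organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} describes the posterior estimates and states the main theorem, and Section~\ref{sec:bounded} states the refinement for $L\ge3$. Appendices~\ref{app:main} and~\ref{app:aux} contain the proofs. Appendix~\ref{app:formula} checks our notation against the explicit formula of \citet{hmz} and is not used in the proofs.

\section{Bayesian Stopping with a Known Prior}\label{sec:model}

\subsection{Model Formulation}

Let $K\ge2$, and fix a probability vector $\pi=(p_1,\cdots,p_K)$ with $p_1>p_2\ge\cdots\ge p_K>0$. Answers are drawn i.i.d., and answer $a_i$ has probability $p_i$. Let $N_i=N_i(n)$ count the occurrences of $a_i$ in the first $n$ samples, and write $N(n)=(N_1,\cdots,N_K)$.

\paragraph{Observation Model}
Rank the answers by count, breaking ties uniformly at random. This gives a permutation $\sigma$ of $[K]:=\{1,\cdots,K\}$ and sorted counts $n_j:=N_{\sigma(j)}$ with $n_1\ge\cdots\ge n_K\ge0$. The exact state and the $L$-aggregated state, for $L=2,\cdots,K$, are
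\[
\CC_n:=(n_1,\cdots,n_K),\qquad \CC_n^L:=(n_1,\cdots,n_{L-1}).
\]
\citet{hmz} record the same information as a list of the distinct nonzero entries and their multiplicities. Since $n$ is known, $\CC_n^K$ determines $\CC_n$.

\paragraph{Stopping Rule}
Let $H_1:=\{\sigma(1)=1\}$ be the event that the leading answer is the mode. For $\delta\in(0,1)$, define the posterior error and the stopping time by
\[
\eps_n^L:=1-\PP(H_1\mid\CC_n^L),\qquad n^{\star,L}:=\inf\{n\ge1:\eps_n^L\le\delta\}.
\]
The exact rule is $n^\star:=n^{\star,K}$. Note that $\eps_n^L$ is a deterministic function of $N(n)$.

\subsection{The Exact Posterior}

Fix sorted counts and a permutation $\psi$. The probability that $N_{\psi(j)}=n_j$ for all $j$ is a multinomial coefficient times $\prod_jp_{\psi(j)}^{n_j}$. Given this event, $\psi$ is one of the equally likely ways to break the ties. Neither the coefficient nor the number of these ways depends on $\psi$, so
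\begin{equation}\label{eq:exact}
\PP(\sigma=\psi\mid\CC_n)=\frac{W(\psi)}{\sum_{\varphi}W(\varphi)},\qquad W(\psi):=\prod_{j=1}^Kp_{\psi(j)}^{n_j},
\end{equation}
where $\varphi$ ranges over all $K!$ permutations. Every weight is positive, and hence $0<\eps_n^L<1$ for all $n$ and $L$.

\section{Stopping Rates under Aggregation}\label{sec:main}

\subsection{Two Posterior Estimates}

The argument rests on two estimates, both proved in Appendix~\ref{app:aux}. For $L=2$, any answer that is conditioned to appear about $np_1$ times is very likely to lead. The requirement that it leads can therefore be dropped from the likelihood. As $n\to\infty$ with $n_1/n\to p_1$, this gives
\begin{equation}\label{eq:binomial}
\frac{\eps_n^2}{1-\eps_n^2}=(1+o(1))\sum_{i=2}^K\left(\frac{p_i}{p_1}\right)^{n_1}\left(\frac{1-p_i}{1-p_1}\right)^{n-n_1},
\end{equation}
where the superscript in $\eps_n^2$ is the level $L=2$. For $L\ge3$, exchanging two labels in \eqref{eq:exact} and then averaging gives, for every $n$ and every state,
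\begin{equation}\label{eq:sandwich}
\frac1{K!}\left(\frac{p_2}{p_1}\right)^{n_1-n_2}\le\eps_n^L\le K!\left(\frac{p_2}{p_1}\right)^{n_1-n_2}.
\end{equation}

\subsection{Statistical Guarantees}

Write $\KL(p\|q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and define the positive rates
\[
I_2:=\KL(p_1\|p_2),\qquad I_L:=(p_1-p_2)\log\frac{p_1}{p_2}\quad\text{for }L=3,\cdots,K.
\]

\begin{theorem}[Asymptotic Stopping Time]\label{thm:main}
For every $L=2,\cdots,K$,
\begin{equation}\label{eq:main}
\lim_{\delta\to0}\frac{\EE[n^{\star,L}]}{\log(1/\delta)}=\frac1{I_L}.
\end{equation}
Moreover, $n^{\star,L}/\log(1/\delta)\to1/I_L$ almost surely and in $s$-th mean for every $1\le s<\infty$.
\end{theorem}

\begin{remark}
Equation \eqref{eq:main} is Theorem~3.2 of \citet{hmz}, under the same hypotheses. The proof needs no separate case for tied counts, for answers not yet observed, or for $p_2=p_3$.
\end{remark}

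\begin{remark}
Besides the strong law of large numbers, Chebyshev's inequality and dominated convergence, we use two textbook facts. The \emph{rearrangement inequality} says that for nonincreasing real sequences $(u_j)$ and $(v_j)$, the identity permutation maximizes $\sum_ju_jv_{\psi(j)}$. The inequality of \citet{hoeffding}, with a union bound, says that for $\eta>0$,
\begin{equation}\label{eq:hoeffding}
\PP\big(\|N(n)/n-\pi\|_\infty>\eta\big)\le2Ke^{-2\eta^2n}.
\end{equation}
\end{remark}

\section{Bounded Cost of Aggregation}\label{sec:bounded}

Theorem~\ref{thm:main} leaves open whether the extra cost of $L=3$ grows as $\delta\to0$. The bound \eqref{eq:sandwich} loses only a constant factor, and this is enough to show that it does not.

\begin{theorem}[Bounded Difference from the Exact Rule]\label{thm:bounded}
There is a finite constant $C$, depending only on $\pi$, such that for all $L=3,\cdots,K$ and all $\delta\in(0,1)$,
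\[
\EE\big|n^{\star,L}-n^\star\big|\le C.
\]
\end{theorem}

\begin{remark}
By \eqref{eq:sandwich}, both rules stop while the lead $n_1-n_2$ is crossing the same window, whose width does not depend on $\delta$. The proof shows that this crossing takes bounded expected time.
\end{remark}

\section{Conclusion}

The stopping rates of \citet{hmz} follow from the size of the posterior error at typical counts. That size is set by a binomial likelihood ratio when $L=2$, and by the lead of the top answer when $L\ge3$.

Two limitations remain. (i) Known prior: we do not treat the separate theorem of \citet{hmz} on uncertain priors. (ii) Constants: the factor $K!$ is crude, so Theorem~\ref{thm:bounded} does not give a sharp numerical bound at practical confidence levels.

\appendix

\section{Appendix: Proof of Main Results}\label{app:main}

We use one lemma, which is proved together with \eqref{eq:binomial} and \eqref{eq:sandwich} in Appendix~\ref{app:aux}.

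\begin{lemma}\label{lem:rate}
Take any deterministic sequence of count vectors $x\in\mathbb{Z}_{\ge0}^K$ with totals $n\to\infty$ and $x/n\to\pi$. Evaluated at $N(n)=x$, the posterior error satisfies $-\frac1n\log\eps_n^L\to I_L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Z_n:=-\log\eps_n^L$, $b:=\log(1/\delta)$ and $I:=I_L$. Then $\tau:=n^{\star,L}$ is the first $n$ with $Z_n\ge b$.

By the strong law and Lemma~\ref{lem:rate}, $Z_n/n\to I$ almost surely. On this event $\tau$ is finite, and $\tau\to\infty$ as $b\to\infty$ because each $Z_n$ is finite. Dividing $Z_{\tau-1}<b\le Z_\tau$ by $\tau$ shows that $\tau/b\to1/I$.

It remains to dominate $\tau/b$. There is an $\eta>0$ such that
\[
Z_n\ge In/2\quad\text{whenever}\quad n\ge1/\eta\ \text{ and }\ \|N(n)/n-\pi\|_\infty\le\eta,
\]
since otherwise counterexamples for $\eta=1,\frac12,\frac13,\cdots$ would contradict Lemma~\ref{lem:rate}. Let $G$ be the last $n$ with $Z_n<In/2$, or $0$ if there is none. It is almost surely finite, and \eqref{eq:hoeffding} gives $\PP(G=n)\le2Ke^{-2\eta^2n}$ for $n\ge1/\eta$. Thus all moments of $G$ are finite.

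At time $n=G+\lceil2b/I\rceil$ we have $Z_n\ge In/2\ge b$. Hence $\tau/b\le G+1+2/I$ for all $b\ge1$. Dominated convergence now gives $\EE|\tau/b-1/I|^s\to0$ for every $s\ge1$, and $s=1$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Put $g:=\log(1/\delta)/\log(p_1/p_2)$ and $\kappa:=\log(K!)/\log(p_1/p_2)$. By \eqref{eq:sandwich}, neither rule stops at a time when $n_1-n_2<g-\kappa$, and both have stopped once $n_1-n_2\ge g+\kappa$.

Let $D_n:=\min_{j\ge2}(N_1(n)-N_j(n))$. If $D_n\ge0$, then $n_1-n_2=D_n$. Otherwise $n_1-n_2\le n_1-N_1=-D_n$. In both cases,
\begin{equation}\label{eq:lead}
D_n\le n_1-n_2\le|D_n|.
\end{equation}
Let $G'$ be the last $n\ge0$ with $D_n\le0$. Then $D_n\ge-G'$ for all $n$. Also, \eqref{eq:hoeffding} with $\eta=(p_1-p_2)/3$ shows that
\[
\mu:=1+\EE[G']\le1+\sum_{n\ge1}n\,\PP(D_n\le0)<\infty.
\]

At the finite stopping time $T:=\min\{n^{\star,L},n^\star\}$, \eqref{eq:lead} gives $D_T\ge|D_T|-2G'\ge g-\kappa-2G'$. The integer $R:=\lceil\max\{g+\kappa-D_T,0\}\rceil$ is determined by the first $T$ samples, and $R\le2\kappa+2G'+1$.

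Cut the samples after time $T$ into consecutive blocks. End each block as soon as $a_1$ is strictly ahead of every other answer within that block. By the strong Markov property, the blocks are i.i.d.\ and independent of $R$. Their mean length is at most $\mu$, because $D_{G'+1}\ge1$. Each block raises $D_n$ by at least $1$, so by \eqref{eq:lead} both rules have stopped after $R$ blocks. Therefore
\[
\EE\big|n^{\star,L}-n^\star\big|\le\mu\,\EE[R]\le2\mu(\kappa+\mu).\qedhere
\]
\end{proof}

\section{Appendix: Proof of Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:rate} and of \eqref{eq:binomial}--\eqref{eq:sandwich}]
Sorting is continuous, so the two largest entries of $x/n$ tend to $p_1$ and $p_2$.
\begin{itemize}[leftmargin=12pt]
\item \emph{The case $L=2$.} Let $k:=\max_ix_i$, so that $k/n\to p_1$. On the event $\{\sigma(1)=i\}$ we have $n_1=N_i$. Hence, for each $i\in[K]$,
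\begin{equation}\label{eq:factor}
\PP(\sigma(1)=i,\ n_1=k)=\binom nkp_i^k(1-p_i)^{n-k}\cdot\PP(\sigma(1)=i\mid N_i=k).
\end{equation}
Given $N_i=k$, each other count $N_j$ is $\operatorname{Bin}(n-k,p_j/(1-p_i))$. By Chebyshev's inequality, $N_j/n$ then converges in probability to
\[
\frac{1-p_1}{1-p_i}\cdot p_j<p_1.
\]
The inequality holds because $1-p_1\le1-p_i$ and $p_j\le p_1$, and at least one of these is strict when $i\ne j$. So with conditional probability tending to $1$, all other counts are below $k$, and the last factor in \eqref{eq:factor} tends to $1$.

Summing \eqref{eq:factor} over $i\ge2$ and dividing by the term $i=1$ gives \eqref{eq:binomial}. The $i$-th summand there is $\exp(-n\KL(p_1\|p_i)+o(n))$. Since $q\mapsto\KL(p_1\|q)$ decreases on $(0,p_1]$, the sum is $\exp(-nI_2+o(n))$. In particular the odds tend to $0$, so the error itself is also $\exp(-nI_2+o(n))$.

\item \emph{The case $L=3,\cdots,K$.} Put $\theta:=(p_2/p_1)^{n_1-n_2}$, and consider the weights in \eqref{eq:exact}. The rearrangement inequality, applied to $\sum_jn_j\log p_{\psi(j)}$, shows that $W(\id)$ is the largest. If $\psi(1)\ne1$, let $j:=\psi^{-1}(1)\ge2$, and let $\psi'$ be $\psi$ with its values at $1$ and $j$ exchanged. Since $p_{\psi(1)}\le p_2$ and $n_j\le n_2$,
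\[
W(\psi)=\left(\frac{p_{\psi(1)}}{p_1}\right)^{n_1-n_j}W(\psi')\le\theta\,W(\id),
\]
with equality for $\psi=(2,1,3,\cdots,K)$. Thus in
\[
\eps_n^K=\frac{\sum_{\psi:\psi(1)\ne1}W(\psi)}{\sum_\psi W(\psi)},
\]
the largest term of the numerator is $\theta W(\id)$ and that of the denominator is $W(\id)$. Each sum has at most $K!$ terms, so $\theta/K!\le\eps_n^K\le K!\,\theta$.

By the tower property, $\eps_n^L=\EE[\eps_n^K\mid\CC_n^L]$. For $L\ge3$, $\theta$ is a function of $\CC_n^L$, so $\eps_n^L$ obeys the same bounds. This is \eqref{eq:sandwich}. Taking logarithms,
\[
-\frac1n\log\eps_n^L=\frac{n_1-n_2}{n}\log\frac{p_1}{p_2}+O(1/n)\longrightarrow I_L.\qedhere
\]
\end{itemize}
\end{proof}

\section{Appendix: Posterior Details}\label{app:formula}

We check that $\PP(H_1\mid\CC_n^L)$, as defined in Section~\ref{sec:model}, equals the expression computed by \citet{hmz}, including its tie-correction weights.

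Fix a state with nonzero entries $n_1\ge\cdots\ge n_\ell$, and put $\bar n:=n-\sum_{j\le\ell}n_j$. Let $c_1,\cdots,c_d$ be the multiplicities of the distinct nonzero entries, with $c_d$ that of $n_\ell$. Fix an injection $\psi:[\ell]\to[K]$. A count vector yields this state and admits a ranking that begins with $\psi$ exactly when $N_{\psi(j)}=n_j$ for $j\le\ell$, and the remaining counts $\mathbf r=(r_i)_{i\notin\psi([\ell])}$ are each at most $n_\ell$ and sum to $\bar n$. If $m(\mathbf r)$ of the remaining counts equal $n_\ell$, the random ranking begins with $\psi$ with probability
\[
\frac{m(\mathbf r)!}{(c_d+m(\mathbf r))!\,\prod_{h<d}c_h!}=\binom{c_d+m(\mathbf r)}{c_d}^{-1}\frac1{\prod_{h\le d}c_h!}.
\]
Multiplying by the multinomial probability and summing over $\mathbf r$ gives, up to a factor that does not depend on $\psi$,
\[
\PP\big(\sigma|_{[\ell]}=\psi\mid\CC_n^L\big)\ \propto\ \prod_{j\le\ell}p_{\psi(j)}^{n_j}\cdot\sum_{\mathbf r}\binom{c_d+m(\mathbf r)}{c_d}^{-1}\frac{\bar n!}{\prod_ir_i!}\prod_ip_i^{r_i}.
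\]
The sum over $\mathbf r$ is their $\tilde S_\psi$. Summing over $\psi$ with $\psi(1)=1$ and normalizing gives their formula.

\end{document}
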